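# Hidden Equations and Congruences for Square-free 2-matchings in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa's decomposition theorem yields three kinds of equations for the maximum square-free 2-matchings of a bipartite graph: an edge is always or never used, a vertex always has degree two, or a square always contributes three edges. For ordinary bipartite matchings, the corresponding equations determine the affine hull of the optimal solutions and the lattice generated by their differences. We measure the failure of this property for square-free 2-matchings by an abelian group, the *defect group*.

We prove that every finitely generated abelian group is the defect group of a subcubic bipartite graph with vertex-disjoint squares, of size linear in a presentation of the group. Consequently, the affine hull can require coefficients $2^{\Omega(n)}$ on $n$ vertices, and the lattice can require congruences to any modulus. Conversely, for bipartite graphs with edge-disjoint squares, we give a finer decomposition which determines the defect group in polynomial time. In this class the torsion has order at most $2^{O(n\log\log n)}$, while our examples attain $2^{\Omega(n)}$.

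## 1 Introduction

Let $G=(V,E)$ be a simple bipartite graph. A *square* is a cycle of length four, and a *square-free 2-matching* is a set of edges which has degree at most two at each vertex and contains no square. If all degrees equal two, it is a *square-free 2-factor*.

The problem of finding a largest square-free 2-matching shares much of the theory of ordinary matchings. Király [11] and Frank [7] proved min-max formulas, and Hartvigsen [8] and Pap [18] designed combinatorial algorithms. For weights that are vertex-induced on every square, there are dual integrality, a combinatorial algorithm and discrete concavity [15, 21, 12]. General weights make the problem NP-hard, by a result of Király (see [7, 2]).

Takazawa [22] added a structure theorem modelled on the Dulmage-Mendelsohn and Edmonds-Gallai decompositions, and extended it to other families of excluded cycles in [23]. The theorem partitions $V$ canonically into three sets $D,A,C$ and lists conditions satisfied by all optimal solutions. It does not decompose $C$. In the classical theory the corresponding part is decomposed further, and the finer decomposition finds *every* linear equation satisfied by the optimal solutions. For bipartite graphs it is due to Dulmage and Mendelsohn [5]. For perfect matchings in general graphs, the equations were determined by Naddef [16] and by Edmonds, Lovász and Pulleyblank [6], and Lovász [13] showed that the only additional congruences are modulo two. See [1, 20] for recent work on such lattices.

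In this paper we determine how far Takazawa's theorem can be from such a complete list. We define a group $K(G)$ whose rank counts the missing equations and whose torsion records the missing congruences. Our main result (Theorem 4) is that every finitely generated abelian group occurs, with linear overhead, for subcubic graphs with vertex-disjoint squares. Hence no strengthening of the theorem by equations with subexponential integer coefficients can describe the affine hull, and Lovász's theorem has no analogue with any fixed modulus.

We then show that, when the squares are edge-disjoint, the mechanism of our construction is the only source of defect (Theorem 12). This gives a polynomial algorithm and a nearly matching bound on the torsion in that class. It also shows that, in that class, all of the defect comes from Takazawa's set $C$.

We know of no earlier description of this affine hull or lattice. Cunningham and Wang [4] studied inequalities for restricted 2-factors in complete graphs. Universality is known for faces of polytopes of NP-hard problems, such as the asymmetric traveling salesman polytope [3]. In our examples it occurs in the entire set of optimal solutions of an unweighted, polynomially solvable problem.

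Section 2 fixes notation and recalls the classical results. Section 3 reviews Takazawa's theorem and defines the defect group. The construction is given in Section 4 and the finer decomposition in Section 5.

## 2 Equations and congruences for matchings

We denote the color classes of a bipartite graph by $V^+$ and $V^-$, and the set of edges at a vertex $v$ by $\delta(v)$. The incidence vector of a set $F$ is $\chi_F$, and $x(F)=\sum_{e\in F}x(e)$. For a square $S$, the vector $\sigma_S\in\mathbf Z^E$ takes the values $1,-1,1,-1$ around $S$ and is zero elsewhere. Its sign is specified when needed.

Digraphs may have parallel arcs. The lattice of integer circulations of a digraph $H$, with negative values allowed, is denoted by $\mathrm{Circ}(H)$. We use two standard facts about a strongly connected digraph.

- The directed cycles generate $\mathrm{Circ}(H)$. Indeed, every circulation becomes nonnegative after adding enough directed cycles, and then decomposes into directed cycles.
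- A function from the arcs to an abelian group annihilates $\mathrm{Circ}(H)$ if and only if it is the difference of a vertex potential. The potential is unique up to an additive constant.

Apply the first fact to the strong components of the residual digraph of a maximum matching in a bipartite graph, as in the Dulmage-Mendelsohn decomposition (see [14]). It shows that the differences of maximum matchings generate exactly the integer vectors $x$ with the following properties: $x(E)=0$, $x(e)=0$ for each edge used always or never, and $x(\delta(v))=0$ for each vertex that is always covered.

In general graphs a little more is needed. We quote the following for comparison only.

**Theorem 1** ([6, 16, 13])**.** *Let $G$ be a graph with a perfect matching.*

(i) *The affine hull of the perfect matchings is defined by equations with coefficients $0$ and $1$.*

(ii) *If an integer vector $x$ is a linear combination of perfect matchings, then $2x$ is an integer combination of perfect matchings.*

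## 3 The decomposition theorem and the defect group

### 3.1 Min-max and decomposition theorems

From now on $G$ is bipartite, and $\mathcal M(G)$ is the family of its maximum square-free 2-matchings. For $Z\subseteq V$, let $E[Z]$ be the edge set of $G[Z]$, and let $c(Z)$ be the number of components of $G[Z]$ which are squares.

**Theorem 2** ([7, 18])**.** *The members of $\mathcal M(G)$ have size $\min_{Z\subseteq V}\{2|V\setminus Z|+|E[Z]|-c(Z)\}$.*

Call an edge *fixed* if it belongs to all members of $\mathcal M(G)$ or to none. Call a vertex *tight* if it has degree two in every member, and a square *tight* if every member contains three of its edges. From two canonical minimizers, Takazawa obtained a decomposition with the following properties, among others. Here $G[D,C]$ is the subgraph on $D\cup C$ formed by the edges between $D$ and $C$.

**Theorem 3** ([22, Theorems 10 and 12])**.** *There is a canonical partition $\{D,A,C\}$ of $V$, in which $D$ is the set of vertices that are not tight, such that the following hold for every $M\in\mathcal M(G)$.*

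(i) *Each component of $G[D]$ and of $G[D,C]$ is a vertex, an edge or a square. The set $M$ contains each such edge and three edges of each such square.*

(ii) *Each vertex of $A$ is joined to $D$ by two edges of $M$.*

### 3.2 The defect group

The equations supplied by Theorem 3 say that certain edges are fixed and that certain vertices and squares are tight. So do the optimality conditions for any other minimizer in Theorem 2. We collect all equations of these kinds, whether or not a minimizer certifies them, and compare them with the actual solutions. Define

$$\Lambda_0(G)=\left\{x\in\mathbf Z^E\ \middle|\ \begin{array}{l}x(E)=0,\\ x(e)=0\ \text{ for each fixed edge }e,\\ x(\delta(v))=0\ \text{ for each tight vertex }v,\\ x(E(S))=0\ \text{ for each tight square }S\end{array}\right\}.$$

Let $\Lambda(G)$ be the lattice generated by the vectors $\chi_M-\chi_N$ with $M,N\in\mathcal M(G)$. Clearly $\Lambda(G)\subseteq\Lambda_0(G)$. The *defect group* of $G$ is

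$$K(G)=\Lambda_0(G)/\Lambda(G).$$

The convex hull of $\mathcal M(G)$ has dimension

$$\operatorname{rank}\Lambda_0(G)-\operatorname{rank}K(G).\tag{1}$$

Since $\mathbf Z^E/\Lambda_0(G)$ is torsion-free, $K(G)$ has the same torsion subgroup as $\mathbf Z^E/\Lambda(G)$. In particular, the torsion cannot be removed by adding further valid equations to the definition of $\Lambda_0(G)$. By Section 2, the analogous group for ordinary bipartite matchings is trivial.

## 4 Universality of the defect group

For a $p\times q$ integer matrix $B$ with $p\ge1$, given by the list of its nonzero entries, put

$$\mathrm{size}(B)=p+q+\sum_{B_{ij}\ne0}\bigl(1+\lfloor\log_2|B_{ij}|\rfloor\bigr).$$

**Theorem 4.** *From $B$ one can construct, in linear time, a subcubic bipartite graph $G$ with $O(\mathrm{size}(B))$ vertices and a square-free 2-factor of $G$, such that the squares of $G$ are pairwise vertex-disjoint and*

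$$K(G)\cong\mathbf Z^p/B\mathbf Z^q.$$

*Moreover, there are squares $S_1,\dots,S_p$ such that $\sigma_{S_i}\in\Lambda_0(G)$ and, with suitable signs, the class of $\sigma_{S_i}$ corresponds to the class of the $i$-th unit vector.*

The starting point is a remark following Theorem 12 in [22]: in a square-component, the ends of the three-edge path can be chosen independently in the two color classes. The indicator of the omitted edge is thus the *product* of two binary choices. We first encode the group by such products and then realize them in a graph.

### 4.1 From groups to colored digraphs

A *colored digraph* is a loopless strongly connected digraph $H$ with three disjoint nonempty arc sets $F_1,F_2,F_3$. The remaining arcs are *uncolored*. Put $F=F_1\cup F_2\cup F_3$. Let $\Gamma(H)$ be the quotient of $\mathbf Z^F$ by the vectors

$$\sum_{f\in F_1\cup F_3}\psi(f)\chi_f,\qquad \sum_{f\in F_2\cup F_3}\psi(f)\chi_f\qquad(\psi\in\mathrm{Circ}(H)).\tag{2}$$

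The next proof uses the classical construction of addition from three families of parallel lines, going back to von Staudt.

**Lemma 5.** *From $B$ one can construct, in linear time, a colored digraph $H$ with $O(\mathrm{size}(B))$ arcs and with all in- and out-degrees at most two, such that $\Gamma(H)\cong\mathbf Z^p/B\mathbf Z^q$. The class of each unit vector of $\mathbf Z^p$ corresponds to the class of a colored arc.*

*Proof.* We first present the group by generators $g_1,\dots,g_h$ and relations of the form

$$g_k=g_i+g_j,\tag{3}$$

where the indices need not be distinct. Start with the $p$ given generators, and add a generator $z$ with the relation $z=z+z$. Form each term $|B_{ij}|g_i$ with $B_{ij}\neq 0$ by doubling and adding, introducing one generator and its defining relation at each step. For each column, starting from $z$, form in the same way the sum $g'$ of the terms with positive entries and the sum $g''$ of those with negative entries. Impose $g'=g''+z$. This presents $\mathbf Z^p/B\mathbf Z^q$ with $O(\mathrm{size}(B))$ generators and relations.

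Take a vertex $o$, two vertices $a_i,b_i$ for each generator, and a vertex $c_r$ for each relation $r$. Add the following arcs.

| | color 1 | color 2 | color 3 |
|---|---|---|---|
| generator $g_i$ | $o\to a_i$ | $a_i\to b_i$ | $b_i\to o$ |
| relation $r$: $g_k=g_i+g_j$ | $c_r\to b_j$ | $c_r\to a_k$ | $a_i\to c_r$ |

This digraph is strongly connected, and each vertex has total degree $d\ge2$. Replace each vertex by an uncolored directed cycle of length $d$, attaching one of its old arcs to each vertex of the cycle. The result $H$ satisfies the degree bounds.

Let $\Gamma$ be any abelian group. By (2), a map $w\colon F\to\Gamma$ defines a homomorphism on $\Gamma(H)$ if and only if its restrictions to $F_1\cup F_3$ and to $F_2\cup F_3$, extended by zero, are potential differences. Equivalently, there is a potential $\rho$ with values in $\Gamma^2$ whose increment along an arc $f$ is

$$(w(f),0),\qquad(0,w(f)),\qquad(w(f),w(f))\qquad\text{or}\qquad(0,0),$$

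according as $f$ has color $1$, $2$, $3$ or is uncolored. Such a potential is constant on each inserted cycle. We normalize it by $\rho(o)=(0,0)$.

Put $\gamma_i=w(o\to a_i)$. The arcs of a generator impose exactly $\rho(a_i)=(\gamma_i,0)$ and $\rho(b_i)=(\gamma_i,\gamma_i)$. For a relation, the arcs of colors 1 and 2 impose $\rho(c_r)=(\gamma_k,\gamma_j)$, and the arc of color 3 then imposes $\gamma_k-\gamma_i=\gamma_j$.

Thus, for every $\Gamma$, evaluation at the arcs $o\to a_i$ is a bijection from $\mathrm{Hom}(\Gamma(H),\Gamma)$ to the solutions of (3) in $\Gamma$. This is the universal property of the presented group. □

### 4.2 From colored digraphs to bipartite graphs

Let $H$ be given by Lemma 5. Let $T$ consist of three internally disjoint directed paths between two vertices, with $P_1,P_2$ in one direction and $P_3$ in the other. The path $P_i$ has $|F_i|$ arcs, labelled $\hat f$ for $f\in F_i$. The directed cycles of $T$ are $P_1\cup P_3$ and $P_2\cup P_3$. Let $J$ be the disjoint union of $T$ and $H$. We construct $G$ in three steps.

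**Step 1.** For each vertex $y$ of $J$ take an edge $y^+y^-$. For each arc $f$ from $y$ to $z$ add a path $y^+f^-f^+z^-$. Call this bipartite graph $G_0$. The edges $y^+y^-$ and $f^+f^-$ form a perfect matching $N_0$.

**Step 2.** For each $f\in F$, split the degree-two vertex $\hat f^+$ into a vertex $u_f^0$, which keeps the edge of $N_0$, and a vertex $u_f^1$, which keeps the other edge. Split $f^-$ into $v_f^0,v_f^1$ by the same rule. Add the four edges $u_f^iv_f^j$, which form a square $S_f$. Call this graph $G_1$, and regard $E(G_0)$ as a subset of $E(G_1)$.

**Step 3.** The color classes of $G_1$ have equal size, and all degrees are two or three. Hence the two classes contain equally many vertices of degree two. Pair these vertices across the classes, and join each pair by a new path of length five. The result is $G$.

**Proposition 6.** *The graph $G$ is subcubic and bipartite, has a square-free 2-factor, and has no squares other than the $S_f$. There is an isomorphism $K(G)\to\Gamma(H)$ which maps the class of $\sigma_{S_f}$, with a suitable sign, to the class of $\chi_f$ for each $f\in F$.*

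*Proof.* The graph is subcubic and bipartite by construction. Since $J$ is loopless, $G_0$ has no square. Each vertex of $S_f$ has exactly one neighbor outside $S_f$. These four neighbors are distinct, and the two coming from $T$ are not adjacent to the two coming from $H$. Hence no other square of $G_1$ meets $S_f$. Step 3 creates no square.

We next describe the perfect matchings of $G_0$. For $\varphi\in\mathrm{Circ}(J)$, define $\theta(\varphi)\in\mathbf Z^{E(G_0)}$ as follows. Its values along the path of an arc $f$ are $\varphi(f),-\varphi(f),\varphi(f)$, and its value on $y^+y^-$ is minus the flow leaving $y$. Then $\theta$ is an isomorphism onto the lattice of integer vectors with zero sum at every vertex of $G_0$. The perfect matchings of $G_0$ are the vectors $\chi_{N_0}+\theta(\varphi)$ in which $\varphi$ is a *packing*, that is, the incidence vector of a possibly empty union of vertex-disjoint directed cycles.

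Every 2-factor of $G$ contains the paths added in Step 3. Thus the 2-factors are the sets $E(G)\setminus N$, where $N$ is a perfect matching of $G_1$. Such a 2-factor is square-free if and only if $N$ contains an edge of every $S_f$.

The part of $G_1$ coming from $T$ has $|F|$ more vertices in $V^+$ than in $V^-$. The only edges leaving it are the edges of the squares, and they leave from $V^+$. Hence $N$ has exactly $|F|$ edges in the squares, and in the square-free case it has exactly one in each. Deleting these edges and undoing the splits gives a perfect matching of $G_0$. Conversely, each perfect matching of $G_0$ extends uniquely in this way. The square-free 2-factors therefore correspond bijectively to the packings. Denote by $N(\varphi)$ the perfect matching of $G_1$ belonging to a packing $\varphi$.

Fix $f\in F$, and let $e_{ij}$ be the unit vector of the edge $u_f^{1-i}v_f^{1-j}$. This is the edge of $S_f$ in $N(\varphi)$ when $\varphi(\hat f)=i$ and $\varphi(f)=j$. With $\sigma_{S_f}=e_{00}-e_{10}-e_{01}+e_{11}$, we have

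$$e_{ij}=e_{00}+i(e_{10}-e_{00})+j(e_{01}-e_{00})+ij\,\sigma_{S_f}.$$

Adding the linear terms to $\theta$ gives a linear map $\theta'\colon\mathrm{Circ}(J)\to\mathbf Z^{E(G)}$, agreeing with $\theta$ on $E(G_0)$, such that

$$\chi_{N(\varphi)}-\chi_{N(0)}=\theta'(\varphi)+\sum_{f\in F}\varphi(\hat f)\varphi(f)\,\sigma_{S_f}\tag{4}$$

for every packing $\varphi$. Complementation only changes the sign of a difference, so the vectors (4) generate $\Lambda(G)$.

If $\varphi$ is a single cycle, the sum in (4) vanishes. Therefore $\theta'(\mathrm{Circ}(J))\subseteq\Lambda(G)$. In general, the restriction of a packing to $T$ is empty, $P_1\cup P_3$ or $P_2\cup P_3$, and the packings of $H$ generate $\mathrm{Circ}(H)$. It follows that

$$\Lambda(G)=\theta'(\mathrm{Circ}(J))+R,\tag{5}$$

where $R$ is generated by the vectors (2) with $\chi_f$ replaced by $\sigma_{S_f}$.

Finally, we claim that

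$$\Lambda_0(G)=\theta'(\mathrm{Circ}(J))\oplus\bigoplus_{f\in F}\mathbf Z\sigma_{S_f}.\tag{6}$$

All four values of $(\varphi(\hat f),\varphi(f))$ occur among the packings. Hence no edge of $S_f$ is fixed, and $\sigma_{S_f}\in\Lambda_0(G)$. The sum is direct because $\theta$ is injective.

Conversely, let $x\in\Lambda_0(G)$. It vanishes on the paths of Step 3, and it has zero sum at every vertex and on every $S_f$. Its sum on the two edges leaving $S_f$ from $u_f^0,u_f^1$ is $-x(E(S_f))=0$, and the same holds for $v_f^0,v_f^1$. Thus the restriction of $x$ to $E(G_0)$ equals $\theta(\varphi)$ for some $\varphi\in\mathrm{Circ}(J)$. The vector $x-\theta'(\varphi)$ is supported on the vertex-disjoint squares and has zero sum at every vertex. It is therefore an integer combination of the $\sigma_{S_f}$. This proves (6), and (5) and (6) give the isomorphism. □

Lemma 5 and Proposition 6 prove Theorem 4, since Steps 1–3 take linear time and $E(G)\setminus N(0)$ is a square-free 2-factor.

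### 4.3 Consequences

**Corollary 7.** *The following hold for subcubic bipartite graphs which have vertex-disjoint squares and a square-free 2-factor.*

(i) *For every $m\ge2$, there are such a graph with $O(\log m)$ vertices and $K(G)\cong\mathbf Z/m\mathbf Z$, and an integer vector $x$, with the following properties. The vector $mx$ is a sum of square-free 2-factors, whereas $kx$ is not even an integer combination of them unless $m$ divides $k$.*

(ii) *For every $p\ge3$, there is such a graph with $O(p)$ vertices for which every integral system of equations defining the affine hull of the square-free 2-factors has a coefficient of absolute value at least $2^{p-3}$.*

(iii) *Computing the rank of an integer matrix reduces in linear time to computing the dimension of the convex hull of the square-free 2-factors of such a graph, even when one of them is given.*

*Proof.* For (i), take $B=(m)$, and let $y\in\Lambda_0(G)$ represent a generator of $K(G)$. Write $my=\sum_M\lambda_M\chi_M$ with integers $\lambda_M$, where $M$ ranges over $\mathcal M(G)$. Put $x=y+\mu\sum_M\chi_M$ with $\mu=\max_M|\lambda_M|$. Then $mx$ is a nonnegative integer combination of the $\chi_M$. If $kx$ is an integer combination of them, then so is $ky$. The coefficients of the latter sum to zero because $y(E)=0$. Hence $ky\in\Lambda(G)$, and $m$ divides $k$.

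For (ii), use the relations $g_{i+1}=2g_i$ for $1\le i<p$. Then $K(G)\cong\mathbf Z$, and $\sigma_{S_i}$ corresponds to $2^{i-1}$. By (1), a system defining the affine hull contains an equation whose coefficient vector $w$ does not annihilate $\Lambda_0(G)$. This vector induces a nonzero homomorphism $K(G)\to\mathbf Z$, so $|w\cdot\sigma_{S_p}|\ge2^{p-1}$. One of the four edges of $S_p$ has the required coefficient.

For (iii), we have $\operatorname{rank}K(G)=p-\operatorname{rank}B$, and $\operatorname{rank}\Lambda_0(G)$ is obtained from (6) by counting arcs and vertices. Now apply (1). □

Assertions (i) and (ii) show that both parts of Theorem 1 fail exponentially. The affine hull of a nonempty face is defined by the inequalities that are tight on it. Hence the bound in (ii) also applies to every integral linear description of the convex hull of *all* square-free 2-matchings. For triangle-free 2-matchings in subcubic graphs, by contrast, coefficients $0,1,2$ suffice [9].

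## 5 A finer decomposition for edge-disjoint squares

Throughout this section, no two squares of $G$ share an edge. The degrees are arbitrary, and $G$ need not have a 2-factor. We show that $K(G)$ always arises from products of circulations, as it does in (4).

### 5.1 The auxiliary digraph

Fix $M\in\mathcal M(G)$. Call a square $S$ *full* if $M$ contains three of its edges. We name its vertices $u,b\in V^+$ and $a,v\in V^-$ so that $ua,ab,bv\in M$ and $uv\notin M$, and we put

$$\sigma_S=\chi_{ua}+\chi_{bv}-\chi_{ab}-\chi_{uv}.$$

We define a digraph $G_M$ on $V\cup\{s^+,s^-\}$ in which each arc $\alpha$ carries a vector $\pi(\alpha)\in\mathbf Z^E$. It is the usual residual digraph with a local modification at each full square. The modification plays the role of shrinking in [8] and of the gadgets in [17].

- An edge $e$ outside the full squares gives one arc. If $e\notin M$, it is directed from $V^+$ to $V^-$ and carries $\chi_e$. If $e\in M$, it is directed from $V^-$ to $V^+$ and carries $-\chi_e$.
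- A vertex $z$ with $\deg_M(z)\le1$ has a *raising arc*, which is $s^+\to z$ if $z\in V^+$ and $z\to s^-$ if $z\in V^-$. A vertex with $\deg_M(z)\ge1$ has a *lowering arc*, directed in the opposite way. These arcs carry $0$.
- A full square $S$ gives the five arcs below.

| arc | $a\to u$ | $a\to b$ | $v\to b$ | $l_S=u\to b$ | $r_S=a\to v$ |
|---|---|---|---|---|---|
| $\pi$ | $-\chi_{ua}$ | $-\chi_{ab}$ | $-\chi_{bv}$ | $\chi_{uv}-\chi_{bv}$ | $\chi_{uv}-\chi_{ua}$ |

Extend $\pi$ linearly. Counting only arcs inside $V$, the sum of $\pi(\varphi)$ at $z$ is the net outflow of $\varphi$ if $z\in V^+$, and the net inflow if $z\in V^-$. Thus flow conservation at $z\in V$ is equivalent to

$$\pi(\varphi)(\delta(z))=\varphi(\text{raising arc of }z)-\varphi(\text{lowering arc of }z),\tag{7}$$

where an absent arc has flow zero. Given (7) for all $z$, conservation at $s^+$ and $s^-$ is equivalent to $\pi(\varphi)(E)=0$.

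Our decomposition is the partition of $G_M$ into strong components. Call an arc *cyclic* if its ends lie in one strong component, and let $\Phi$ be the lattice of integer circulations supported on the cyclic arcs. A full square $S$ is *split* if $l_S$ and $r_S$ are cyclic and lie in different strong components. Let $\mathcal S$ be the set of split squares.

The arc $a\to b$ of a full square is cyclic if and only if all five arcs are, because of the paths $a\to u\to b$ and $a\to v\to b$. In that case

$$\sigma_S=\pi(\chi_{a\to b}-\chi_{a\to u}-\chi_{l_S})\in\pi(\Phi).\tag{8}$$

For $\varphi\in\Phi$, define

$$\Delta(\varphi)=\pi(\varphi)+\sum_{S\text{ full}}\varphi(l_S)\varphi(r_S)\,\sigma_S.$$

**Lemma 8.** *For every $N\in\mathcal M(G)$, there is a nonnegative $\varphi\in\Phi$ with $\chi_N-\chi_M=\Delta(\varphi)$.*

*Proof.* Put one unit on the arc of each edge of $M\triangle N$ outside the full squares. In a full square $S$, put one unit on the following arcs.

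- If $uv\notin N$, use those of $a\to u$, $a\to b$, $v\to b$ whose edges are not in $N$.
- If $uv\in N$ and $bv\notin N$, use $l_S$ and those of $a\to u$, $a\to b$ whose edges are not in $N$.
- If $uv,bv\in N$ and $ua\notin N$, use $r_S$, and also $a\to b$ if $ab\notin N$.
- Otherwise $E(S)\setminus N=\{ab\}$. Use $l_S$ and $r_S$, noting that $\pi(l_S)+\pi(r_S)+\sigma_S=\chi_{uv}-\chi_{ab}$.

If the degree of $z$ increases or decreases from $M$ to $N$, put the amount of the change on its raising or lowering arc, respectively. By (7) and $|N|=|M|$, we obtain a circulation. It is nonnegative, so it uses only cyclic arcs. □

Call a square *alternating* if its edges in $M$ are exactly two opposite edges. Its arcs form a directed 4-cycle. A directed cycle of $G_M$ is *bad* if, for some alternating square $S$, it uses both arcs of $E(S)\setminus M$ and neither arc of $E(S)\cap M$. Otherwise it is *good*. We identify cycles with their incidence vectors.

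**Lemma 9.** *The good cycles generate $\Phi$. If $\varphi$ is a sum of good cycles from distinct strong components, then $\chi_M+\Delta(\varphi)$ is the incidence vector of a member of $\mathcal M(G)$.*

*Proof.* Let $Q$ be bad for $S$, and let $Q_S$ be the directed 4-cycle of $S$, which is good. Each arc of $E(S)\cap M$ shortcuts one of the two segments of $Q$ between the arcs of $E(S)\setminus M$. This gives two shorter directed cycles $Q',Q''$ with $Q=Q'+Q''-Q_S$. The first assertion follows by induction on the length.

For the second, note that the cycles are vertex-disjoint. In a full square they use at most one arc leaving $a$ and at most one arc entering $b$. If they use at most one of the five arcs, then $\chi_M+\Delta(\varphi)$ restricts to the incidence vector of a proper subset of $E(S)$. The same holds for the four possible pairs:

| arcs used | $a\to u,\ l_S$ | $a\to u,\ v\to b$ | $r_S,\ v\to b$ | $r_S,\ l_S$ |
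|---|---|---|---|---|
| resulting edges | $ab,\ uv$ | $ab$ | $ab,\ uv$ | $ua,\ uv,\ bv$ |

Thus $\chi_M+\Delta(\varphi)=\chi_N$ for an edge set $N$ containing no full square. By (7), a degree increases by at most one, and only at a vertex with a raising arc. Hence $N$ is a 2-matching, and $|N|=|M|$.

Suppose that $N$ contains a square $S$ which is not full. At least two edges of $S$ lie outside $M$. No two of them are adjacent, since their arcs would have a common head or a common tail. Hence $S$ is alternating. Its vertices lie in one strong component, and the cycle chosen in that component is bad, a contradiction. □

In particular, every cyclic arc lies on a good cycle.

**Lemma 10.** *It holds that $\pi(\Phi)\subseteq\Lambda(G)$.*

*Proof.* Let $S$ be a full square whose arc $a\to b$ is cyclic. A good cycle through this arc uses no other arc of $S$, so it gives $N\in\mathcal M(G)$ with $N\cap E(S)=\{ua,bv\}$. Since the squares are edge-disjoint, $N\triangle E(S)$ also belongs to $\mathcal M(G)$. Hence $\sigma_S\in\Lambda(G)$.

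Now let $Q$ be a good cycle. By Lemma 9, $\Delta(Q)\in\Lambda(G)$. If $Q$ contains both $l_S$ and $r_S$, then the arc $a\to b$ of $S$ is cyclic, so $\sigma_S\in\Lambda(G)$. Thus $\pi(Q)\in\Lambda(G)$, and the good cycles generate $\Phi$. □

### 5.2 The structure of the defect group

**Proposition 11.** *It holds that $\Lambda_0(G)=\pi(\Phi)\oplus\bigoplus_{S\in\mathcal S}\mathbf Z\sigma_S$.*

*Proof.* Let $S$ be split, and choose good cycles through $l_S$ and $r_S$. Using neither, one or both of them in Lemma 9 gives all four three-edge subsets of $E(S)$. Hence no edge of $S$ is fixed, and $\sigma_S\in\Lambda_0(G)$. With Lemma 10, this shows that the right-hand side lies in $\Lambda_0(G)$. The sum is direct because $\pi(\Phi)$ vanishes on the edge $ab$ of each split square.

For a full square $S$, let $L_S\subseteq\mathbf Z^{E(S)}$ be generated by the vectors of its cyclic arcs, together with $\sigma_S$ if $S$ is split. We claim that $L_S$ is defined by equations of the forms $x(e)=0$ and $x(E(S))=0$. If $a\to b$ is cyclic, then $L_S=\mathbf Z^{E(S)}$. Otherwise at most one of $a\to u$ and $l_S$ is cyclic, and at most one of $r_S$ and $v\to b$ is cyclic. There are three cases.

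- If $S$ is split, then $L_S$ is defined by $x(E(S))=0$.
- If $l_S$ or $r_S$ is the only cyclic arc, then $L_S$ is defined by $x(E(S))=0$ and the vanishing of two coordinates.
- In each remaining case, $L_S$ is generated by a set of unit vectors.

This proves the claim. By Lemma 8, every vector $\chi_N-\chi_M$ with $N\in\mathcal M(G)$ restricts to an element of $L_S$. Each equation defining $L_S$ therefore belongs to a fixed edge or to a tight square. Likewise, an edge outside the full squares is fixed if its arc is not cyclic. Consequently, each $x\in\Lambda_0(G)$ can be written as

$$x=\pi(\varphi)+\sum_{S\in\mathcal S}\lambda_S\sigma_S,$$

where the $\lambda_S$ are integers and $\varphi$ is an integer vector on the cyclic arcs inside $V$.

It remains to extend $\varphi$ to an element of $\Phi$. Suppose that $z\in V$ has no cyclic raising or lowering arc. Then $\deg_M(z)\neq1$, since otherwise these two arcs would form a cycle. By Lemma 8 and (7), $z$ has the same degree in all members of $\mathcal M(G)$. So either $z$ is tight or all edges at $z$ are fixed, and in both cases $x(\delta(z))=0$. At every other vertex, we satisfy (7) by putting a suitable integer on a cyclic raising or lowering arc. Since $x(E)=0$, the result is a circulation. □

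For $\varphi,\psi\in\Phi$, define the bilinear product

$$\varphi\circ\psi=\sum_{S\in\mathcal S}\varphi(l_S)\psi(r_S)\,\sigma_S.$$

**Theorem 12.** *If the squares of a bipartite graph $G$ are pairwise edge-disjoint, then*

$$K(G)\cong\Bigl(\bigoplus_{S\in\mathcal S}\mathbf Z\sigma_S\Bigr)\Big/\bigl\langle\varphi\circ\psi\mid\varphi,\psi\in\Phi\bigr\rangle.$$

*Proof.* By Proposition 11, it suffices to show that $\Lambda(G)$ is generated by $\pi(\Phi)$ and the products. By (8), we have $\Delta(\varphi)\equiv\varphi\circ\varphi$ modulo $\pi(\Phi)$ for all $\varphi\in\Phi$. Lemma 8 thus gives one inclusion.

For the other, by Lemmas 9 and 10 it suffices to prove $\varphi\circ\psi\in\Lambda(G)$ for good cycles $\varphi,\psi$. If they lie in the same strong component, the product is zero. Otherwise $\Delta(\varphi+\psi)\in\Lambda(G)$ by Lemma 9, and hence

$$\varphi\circ\psi+\psi\circ\varphi\in\Lambda(G).$$

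The arc $a\to b$ of a split square leads from the component of $r_S$ to that of $l_S$. If both summands were nonzero, the two components would be joined by arcs in both directions, which is impossible. So one summand is zero, and both belong to $\Lambda(G)$. □

**Corollary 13.** *Let $G$ be a bipartite graph with $n$ vertices and pairwise edge-disjoint squares.*

(i) *The group $K(G)$, the lattice $\Lambda(G)$ and the affine hull of $\mathcal M(G)$ can be computed in polynomial time.*

(ii) *The group $K(G)$ is generated by the classes of $\sigma_S$ for the split squares $S$ in $G[C]$. In particular, it is trivial if $G[C]$ has no square.*

(iii) *The torsion subgroup of $K(G)$ has order at most $2^{O(n\log\log n)}$.*

*Proof.* For (i), find $M$ by the algorithm of [8], and take a basis of $\Phi$ consisting of fundamental cycles. Their images under $\pi$ and their pairwise products generate $\Lambda(G)$. The Smith normal form of the matrix of products gives $K(G)$, and it can be computed in polynomial time [10].

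For (ii), let $S$ be a split square with a vertex outside $C$. Each vertex of $S$ is incident to an edge of $M\cap E(S)$, so Theorem 3 (ii) shows that $S$ has a vertex $z\in D$. The lowering arc of $z$ is cyclic. This is clear if $\deg_M(z)=1$, and it follows from Lemma 8 and (7) if $\deg_M(z)=2$.

If $z\in\{u,b\}$, then $u,b,s^+$ lie in one strong component, and

$$\varphi=\chi_{l_S}+\chi_{b\to s^+}-\chi_{u\to s^+}\in\Phi.$$

For a directed cycle $\psi$ through $r_S$, we obtain $\varphi\circ\psi=\sigma_S$. If $z\in\{a,v\}$, take instead $\psi=\chi_{s^-\to a}+\chi_{r_S}-\chi_{s^-\to v}$ and a directed cycle $\varphi$ through $l_S$. In both cases $\sigma_S\in\Lambda(G)$.

For (iii), we use a theorem of Rizzi [19]: a graph on $n$ vertices with nonnegative edge weights of total $W$ has a weakly fundamental cycle basis of total weight $O(W\log n)$. Parallel edges are allowed, and such a basis is a $\mathbf Z$-basis of the circulations of any orientation.

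Put $k=|\mathcal S|\le|M|/3\le n/3$, and assume $k\ge1$. Apply the theorem to the cyclic arcs, with weight one on $l_S,r_S$ for $S\in\mathcal S$ and weight zero elsewhere. If $\kappa(\alpha)\ge1$ is the number of basis cycles containing a cyclic arc $\alpha$, then

$$\sum_{S\in\mathcal S}\bigl(\kappa(l_S)+\kappa(r_S)\bigr)=O(k\log n).$$

Consider the matrix whose columns are the products of ordered pairs of basis cycles, written in the basis $(\sigma_S)_{S\in\mathcal S}$. Its row $S$ has $\kappa(l_S)\kappa(r_S)$ nonzero entries, all equal to $\pm1$. By Hadamard's inequality and the inequality of arithmetic and geometric means, every minor has absolute value at most

$$\prod_{S\in\mathcal S}\sqrt{\kappa(l_S)\kappa(r_S)}\le\bigl(O(\log n)\bigr)^k.$$

The order of the torsion of the cokernel is the greatest common divisor of the minors whose order equals the rank. This proves (iii). □

Let us compare these results with Theorem 3. For edge-disjoint squares, Corollary 13 (ii) says that the squares meeting $D\cup A$, including all square-components displayed by Takazawa's decomposition, contribute nothing to the defect. The graphs of Theorem 4 have $C=V$, and there the defect is arbitrary. Corollary 7 (i) gives torsion of order $2^{\Omega(n)}$, which is optimal in this class up to the factor $\log\log n$ in the exponent.

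Edge-disjointness cannot be dropped from Theorem 12, as the cube shows. Its nine perfect matchings generate a lattice of rank six. Three of them are the parallel classes $N_1,N_2,N_3$, and the complements of the other six are the square-free 2-factors. These six form three pairs with sums $\chi_{N_i}+\chi_{N_j}$ for $i<j$. They are therefore linearly independent and generate a sublattice of index two. No edge is fixed and no square is tight, so the defect group is $\mathbf Z/2\mathbf Z$. In Theorem 12, by contrast, all generators come from tight squares. We leave open whether $K(G)$ can be computed in polynomial time for every bipartite graph.
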